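# Minimax theory for separating space from time with roving sensors of limited speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A roving sensor records a spatial map and a temporal trend along a single curve, so the two are confounded. We determine how well the map can be recovered from $N$ readings taken at speed at most $v$, when both the route and the estimator may be chosen. The mean is additive in space and time, the map is Hölder smooth on a cube of dimension $d\ge2$, and the trend is smooth in mean square. Both orders of smoothness are known. The errors have a Gaussian nugget and summable temporal covariances.

For $1\le v\le N$, we find the minimax rate, with no logarithmic gap, over all randomized and data-dependent routes. It is the sum of a noise term, a coverage term and a confounding term. Steering by past readings does not improve it, whereas randomization can improve on fixed routes polynomially. For regression on Lipschitz spatial covariates, with a trend of bounded second derivative, root-$N$ estimation is possible exactly when $v\gtrsim N^{1/5}$, or $v\gtrsim N^{1/4}$ on fixed routes.

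We also obtain the exact asymptotic minimax risk for regression on planar coordinates, with independent Gaussian errors, a Sobolev trend of integer order and a speed of smaller order than the root-$N$ threshold. It is attained by circling at top speed with a random radius. For independent Gaussian errors, we give the rates for networks of static and roving sensors.

*AMS 2010 subject classifications:* primary 62G08; secondary 62K05, 62M30

*Keywords:* Minimax risk, Optimal design, Partially linear model, Roving sensors, Spatio-temporal statistics

## 1. Introduction

This paper studies what a moving sensor can reveal about a spatial field whose overall level changes in time. Such sensors are used to map workplace hazards [13] and urban air pollution [1]. When a reading rises, the sensor may have entered a worse place, or conditions may have worsened everywhere. A speed limit makes these explanations hard to separate, because position is then a continuous function of time.

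Motivated by data from static and roving sensors, Liu et al. [12] studied the mean function $\boldsymbol x(\boldsymbol s,t)^\top\boldsymbol\beta+f(t)$ with a nonparametric trend $f$. They stated root-$N$ asymptotic normality for a profile likelihood estimator. Their condition (C.2), in the tradition of Speckman [15], writes each covariate as a smooth function of time plus residuals with small partial sums and nonvanishing mean square.

This condition excludes the confounding just described. For one sensor of bounded speed and Lipschitz spatial covariates, the residuals are uniformly Lipschitz in time, so small partial sums force them to vanish. It leaves open what a roving sensor can estimate, how it should move, and what static sensors add.

Several literatures bear on these questions. In additive regression with a regular random design, a component can typically be estimated as well as if the others were known [10], but here the design lies on a curve. Trend-free run orders remove polynomial trends [5], also when changing factor levels is costly [4], and randomization has a classical minimax justification [21]. Mobile sampling theory treats bandlimited fields [9,20]. Paths have also been optimized for Gaussian process prediction [17] and Bayesian inverse problems [2]. The closest work in spirit is Tegmark's comparison of sky-scanning patterns under $1/f$ noise [18]. To our knowledge, none of these gives minimax bounds over all speed-limited routes with a nonparametric trend.

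Here we obtain matching bounds of this kind for an additive mean, short-range errors with a Gaussian nugget, and $1\le v\le N$. For example, in the plane, with a map of smoothness $\alpha$ and a trend of mean-square smoothness $\nu\ge1/2$, the minimax integrated squared error has order
$$
N^{-\alpha/(\alpha+1)}+v^{-2\alpha}+\eta\log(e/\eta),\qquad \eta=N^{-(2\nu-1)/(2\nu+1)}v^{-2}.
$$
The last term arises because, at coarse scales, a slow sensor effectively measures only the gradient of the map. For the mean function in the data example of [12], with independent errors, a Sobolev trend and a slow sensor, we also find the exact constant and an optimal route.

Some of our tools are classical. Alternating between two targets to cancel drift goes back to Dicke [7]. The logarithmic error from integrating differences on a planar grid is known in optics [8]. Our lower bounds use Assouad's method [19], which was applied to adaptive sensing in [3], and a Gaussian prior in the style of Pinsker [14]. The new steps are a bound on the information that any speed-limited route carries at each spatial scale, and randomized routes that attain the resulting risk.

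Section 2 gives the model and the estimator, and Section 3 states the minimax rates. Section 4 treats the choice of route and sensors. Section 5 contains an example. All proofs are in Appendix A.

## 2. Model and estimation

### 2.1. Roving sensor model

Let $\mathcal R=[0,1]^d$ with $d\ge2$, and let $t_i=(i-1/2)/N$. We observe
$$
y_i=g(\boldsymbol s_i)+f(t_i)+\varepsilon_1(\boldsymbol s_i,t_i)+\varepsilon_{2,i},\qquad i\in\{1,\dots,N\},\tag{1}
$$
where the map $g$ and the trend $f$ are unknown and deterministic. The sites $\boldsymbol s_i\in\mathcal R$ obey the speed limit
$$
\|\boldsymbol s_{i+1}-\boldsymbol s_i\|\le v/N.\tag{2}
$$
Thus $v$ is the number of side lengths of $\mathcal R$ that the sensor can travel during the survey.

A *route* specifies each $\boldsymbol s_i$, subject to (2), as a measurable function of $y_1,\dots,y_{i-1}$ and a randomization variable $U$ independent of the errors. A route is *nonadaptive* if it depends on $U$ alone, and *fixed* if it is deterministic. Estimators are functions of $(U,\boldsymbol y)$.

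### 2.2. Estimation by randomized comparisons

Write $f_i=f(t_i)$ and $\Delta_hf_i=f_{i+h}-f_i$, and let $r\ge1$ be an integer.

Let $h$ be even, and let $\boldsymbol p,\boldsymbol p'$ be sites at distance at most $hv/(2N)$. A *visit* uses $h/2$ steps to reach a site and $h/2$ steps to take readings there. A *trial* consists of $r+1$ consecutive visits alternating between the two sites, followed by a closing visit to $\boldsymbol p'$. It starts at $\boldsymbol p'$ if a fair random sign $\xi$ equals $1$, and at $\boldsymbol p$ otherwise.

From the visit means $\bar y_0,\dots,\bar y_r$, form
$$
Z=\xi\,2^{1-r}\sum_{l=0}^r(-1)^l\binom rl\bar y_l=g(\boldsymbol p')-g(\boldsymbol p)+\xi F+\text{noise}.\tag{3}
$$
Here $F$ is $(-1)^r2^{1-r}$ times the mean of $\Delta_h^rf_i$ over the reading times of the first visit. Differencing makes $F$ small, and the random sign centers its contribution.

To *compare* sites $\boldsymbol a$ and $\boldsymbol b$, cut the segment between them into $k$ equal links and run $q$ trials on each, with independent signs. Then $\widehat D=q^{-1}\sum Z$ estimates $g(\boldsymbol b)-g(\boldsymbol a)$.

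To estimate the map, let $\mathcal Z_j$ be the centers of the dyadic cubes of side $2^{-j}$. For $j'<j$, *stage* $(j',j)$ compares each point of $\mathcal Z_j$ with its ancestor in $\mathcal Z_{j'}$. Adding the results along lines of descent estimates $g$ on a fine grid $\mathcal Z_J$, up to a constant. We then interpolate and center. In the plane, the coarse stages are sometimes replaced by a least squares fit to comparisons of neighboring grid points. Appendix A specifies the tuning.

## 3. Asymptotic properties

### 3.1. Asymptotic framework

Fix $\alpha,\nu>0$ and put $r=\lfloor\nu\rfloor+1$. We assume the following.

**(A.1)** The map belongs to $\mathcal G_\alpha$, the set of functions with $\int_{\mathcal R}g=0$ in the unit Hölder ball of order $\alpha$.

**(A.2)** The trend belongs to the class $\mathcal F_\nu$ defined by
$$
N^{-1}\sum_{i=1}^{N-rh}(\Delta_h^rf_i)^2\le(h/N)^{2\nu}\quad\text{for all integers }h\ge1.\tag{4}
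$$

**(A.3)** The $\varepsilon_{2,i}$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The field $\varepsilon_1$ is centered, jointly measurable and independent of them. Also, $|\mathrm{Cov}\{\varepsilon_1(\boldsymbol s,t_i),\varepsilon_1(\boldsymbol s',t_{i'})\}|\le c_{|i-i'|}$, where $\sum_lc_l\le C_0$.

Up to a constant factor, $\mathcal F_\nu$ contains the Hölder and Sobolev balls of order $\nu$. The class $\mathcal F_{1/2}$ contains every trend of total variation at most one, and so allows jumps. The covariance bound in (A.3) allows nonstationarity and any spatial correlation. It follows from (C.11) of [12] when their temporal scaling $B_n$ is at least of order $N$.

Define
$$
R=\inf_{\text{routes}}\ \inf_{\widehat g}\ \sup_{g\in\mathcal G_\alpha,\ f\in\mathcal F_\nu}\mathrm E\int_{\mathcal R}(\widehat g-g)^2,
$$
and let $R^{\rm fix}$ be the same quantity for fixed routes. Constants in $\lesssim$ and $\asymp$ depend only on $d,\alpha,\nu,\sigma,C_0$ and, where present, the covariate functions. Put $\kappa=\min(2\nu+1,2)$, $\kappa'=\min(2\nu,2)$ and
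$$
\eta=\frac1N\Big(\frac{N^{1/(2\nu+1)}}v\Big)^{\kappa},\qquad
\zeta=\frac1N\Big(\frac{N^{1/(2\nu)}}v\Big)^{\kappa'}.
$$
Finally, let
$$
\Psi(\eta)=\begin{cases}\eta\log(e/\eta),&d=2\text{ and }\nu\ge1/2,\\ \eta^{2\alpha/(2\alpha+d-\kappa)},&\text{otherwise.}\end{cases}
$$

### 3.2. Minimax rates

**Theorem 1.** *Assume (A.1)–(A.3), $d\ge2$ and $1\le v\le N$.*

*(i) We have*
$$
R\asymp N^{-2\alpha/(2\alpha+d)}+v^{-2\alpha/(d-1)}+\Psi(\eta).\tag{5}
$$
*The rate is attained by a nonadaptive route and a linear estimator, neither of which uses the error covariance.*

*(ii) If $(d-2)\nu<d$, which always holds in the plane, then*
$$
R^{\rm fix}\asymp N^{-2\alpha/(2\alpha+d)}+v^{-2\alpha/(d-1)}+\zeta.
$$

The first term in (5) is the classical nonparametric rate [16]. The second comes from the gaps left by a curve of length $v$. The third is the cost of confounding.

The confounding term changes character at $\nu=1/2$. For $\nu\le1/2$, we have $\eta=v^{-2\nu-1}$, which more frequent readings cannot reduce. For $\nu>1/2$, it does decrease with $N$. A slow sensor achieves this by oscillating over short links, on the time scale $N^{-1/(2\nu+1)}$.

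Next we consider the partially linear model of [12] with spatial covariates.

**Theorem 2.** *Assume (A.2)–(A.3). Let $g(\boldsymbol s)=\boldsymbol x(\boldsymbol s)^\top\boldsymbol\beta$ with $\boldsymbol\beta\in\mathbb R^p$, where $1,x_1,\dots,x_p$ are known, linearly independent Lipschitz functions on $\mathcal R$. There is a constant $v_0$ such that, for $v_0\le v\le N$, the minimax value of $\mathrm E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2$ has order $N^{-1}+\eta$ over all routes, and order $N^{-1}+\zeta$ over fixed routes.*

**Proposition 1.** *For an integer $\nu\ge1$, Theorems 1 and 2 remain true when $\mathcal F_\nu$ is replaced by $\{f:\sup|f^{(\nu)}|\le1\}$.*

The case $\nu=2$ is the smoothness condition of [12]. In that case, uniform root-$N$ estimation from one sensor is possible if and only if $v\gtrsim N^{1/5}$. On fixed routes the threshold is $N^{1/4}$. At a constant speed $v\ge v_0$, the best rate for $\boldsymbol\beta$ is $N^{-3/10}$, and it is $N^{-1/4}$ on fixed routes.

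## 4. Selection of route and sensors

### 4.1. Theoretically optimal route

The data example in [12] uses the mean function $\beta_1s_1+\beta_2s_2+f(t)$. For this mean function, the design problem has an exact asymptotic solution.

**Theorem 3.** *In (1), let $d=2$, $g(\boldsymbol s)=\boldsymbol\beta^\top\boldsymbol s$ and $\varepsilon_1=0$, with independent $\mathcal N(0,\sigma^2)$ errors. Fix an integer $\nu\ge1$ and $L>0$. Let $\mathcal W$ be the Sobolev class $\int_0^1(f^{(\nu)})^2\le L^2$, and put*
$$
\Omega=\Big\{\frac{\pi(4\nu^2-1)L^2N}{2\sigma^2}\Big\}^{1/(2\nu+1)}.
$$
*If $v=v_N>0$ and $v=o(\Omega)$, then, as $N\to\infty$,*
$$
\inf_{\text{routes}}\ \inf_{\widehat{\boldsymbol\beta}}\ \sup_{\boldsymbol\beta\in\mathbb R^2,\ f\in\mathcal W}\mathrm E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2=\{1+o(1)\}\frac{4\sigma^2\Omega^2}{Nv^2}.
$$
*This value is attained on the route*
$$
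\boldsymbol s_i=(1/2,1/2)^\top+(v/\omega)(\cos\omega t_i,\sin\omega t_i)^\top,\tag{6}
$$
*where $\omega$ is drawn once from the density proportional to $\omega^{2\nu-2}$ on $[\delta_N\Omega,\Omega]$, and $\delta_N\to0$ slowly enough.*

For $\nu=2$, the risk is asymptotic to $4(15\pi/2)^{2/5}L^{4/5}\sigma^{6/5}N^{-3/5}v^{-2}$. Classical design theory would place the readings at the corners of the square. With an unknown trend, a slow sensor attains the optimum on a circle that shrinks to a point.

### 4.2. Static and roving sensors

Now suppose that $m$ sensors each take a reading at every $t_i$. Of these, $m_r\ge1$ rove subject to (2). They may start anywhere and may use all earlier readings of the network. The others stay at nonrandom sites chosen by the designer. Put
$$
R_{\rm rov}=(m_rN)^{-\frac{2\alpha}{2\alpha+d}}+(m_rv)^{-\frac{2\alpha}{d-1}},\qquad
R_{\rm stat}=(mN)^{-\frac{2\alpha}{2\alpha+d}}+m^{-\frac{2\alpha}d}.
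$$

**Theorem 4.** *Assume (A.1), $d\ge2$, $1\le v\le N$ and independent $\mathcal N(0,\sigma^2)$ errors. The following hold uniformly in $m$ and $m_r$.*

*(i) Suppose that $m\ge2$ and that all sensors share one trend, either unrestricted or in $\mathcal F_\nu$. Then the minimax risk for the map has order $\min(R_{\rm rov},R_{\rm stat})$.*

*(ii) Suppose that each sensor has its own trend. Let (4) hold on average over the roving sensors, and individually for the static ones. If $v\ge v_0$ for a suitable constant $v_0$, then the minimax risk has order $R_{\rm rov}+\Psi(\eta/m_r)$.*

With a common trend, a single static reference sensor removes the confounding term. With individual drifts, static sensors do not improve the rate, however many there are.

## 5. Example

Take $d=2$, $\alpha=2$, $\nu=1/2$ and independent Gaussian errors. This trend class allows an abrupt event such as the engine shutdown described in [12]. Theorems 1 and 4(i) give the following orders.

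| Design | Minimax risk | Speed needed for risk $N^{-2/3}$ |
|---|---|---|
| One sensor, fixed route | $N^{-2/3}+v^{-1}$ | $N^{2/3}$ |
| One sensor, any route | $N^{-2/3}+v^{-2}\log(ev)$ | $N^{1/3}(\log N)^{1/2}$ |
| One roving and one static sensor, common trend | $N^{-2/3}+v^{-4}$ | $N^{1/6}$ |

The survey analyzed in [12] has static sensors and is modeled with a common trend, so it is closest to the last row. The other rows show what is lost without a reference.

Our designs use the orders of smoothness and place no limit on acceleration. We do not treat unknown smoothness or estimation of the covariance function.

## Appendix A. Technical details

Let $\phi_0=1$ and $\phi_l(t)=\sqrt2\cos(\pi lt)$. Expand $\boldsymbol u\in\mathbb R^N$ as $u_i=\sum_{l=0}^{N-1}\widehat u_l\phi_l(t_i)$. These vectors diagonalize the Laplacian of a path, so
$$
N^{-1}\sum_iu_i^2=\sum_l\widehat u_l^2,\qquad N\sum_{i<N}(u_{i+1}-u_i)^2=\sum_l\lambda_l\widehat u_l^2,\tag{7}
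$$
where $\lambda_l=4N^2\sin^2\{\pi l/(2N)\}\ge4l^2$. The expansion extends $\boldsymbol u$ with period $2N$. Parseval's identity over one period gives
$$
N^{-1}\sum_{i=1}^{N-rh}(\Delta_h^ru_i)^2\lesssim\sum_l\widehat u_l^2\min\{1,(lh/N)^{2r}\}.\tag{8}
$$

**Remarks.** On a nonadaptive route, (A.3) bounds the spectral norm of the error covariance matrix, given $U$, by $\sigma^2+2C_0$. The upper bounds in Theorems 1 and 2 use only this fact and the centering of the errors. In lower bounds we may reveal $\varepsilon_1$, include it in $U$ and subtract it from the readings. We therefore take $\varepsilon_1=0$ there. We write KL and TV for Kullback–Leibler divergence and total variation distance.

**Lemma 1.** *Let $(\boldsymbol a_e,\boldsymbol b_e)$, $1\le e\le M$, be pairs of sites with $\|\boldsymbol a_e-\boldsymbol b_e\|\le\rho$ and $\|\boldsymbol a_{e+1}-\boldsymbol a_e\|\le\rho$, where $M\rho\ge\sqrt d$. Suppose that*
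$$
4(r+4)M(1+N\rho/v)\le n\le N.\tag{9}
$$
*From any starting point, the $M$ comparisons can be made in $n$ consecutive steps so that, under (A.2)–(A.3), the errors $W_e=\widehat D_e-g(\boldsymbol b_e)+g(\boldsymbol a_e)$ satisfy either of the following.*

*(i) With random signs, there are numbers $V_e$ such that $\mathrm E(\sum_ew_eW_e)^2\le\sum_ew_e^2V_e$ for all real $w_e$, and*
$$
M^{-1}\sum_eV_e\lesssim(N/n)^2M(N^{-1}+\eta\rho^\kappa).
$$

*(ii) With all signs equal to $1$, provided $\rho\ge v/N$,*
$$
M^{-1}\sum_e\mathrm EW_e^2\lesssim(N/n)\{M/N+\zeta M^{(1-1/\nu)_+}\rho^{\kappa'}\}.
$$

**Proof.** For a number of links $k\le1+N\rho/v$, put
$$
h=2\lceil N\rho/(kv)\rceil,\qquad q=\lfloor n/\{(r+4)Mkh\}\rfloor.
$$
Since $kh\le4(1+N\rho/v)$, (9) gives $q\ge1$, and hence $q\asymp n/(Mkh)$.

Allow $Mkh$ steps to reach $\boldsymbol a_1$ and $kh$ steps to move from $\boldsymbol b_e$ to $\boldsymbol a_{e+1}$. Each trial takes $(r+2)h$ steps. The total is at most $(r+4)Mkqh\le n$, and the timetable does not depend on the signs.

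The first visits of different trials occupy disjoint times. Jensen's inequality and (4) therefore give
$$
\sum_{\text{trials}}F^2\le(2N/h)(h/N)^{2\nu}.\tag{10}
$$
The weight vectors of the $\widehat D_e$ have disjoint supports and squared norms $\lesssim k/(qh)\lesssim Mk^2/n$. Thus, given the signs, the noise parts of the $W_e$ have a covariance matrix of norm $\lesssim Mk^2/n$. The trend part of $W_e$ is $T_e=q^{-1}\sum\xi F$, summed over its $kq$ trials.

In case (i), the $T_e$ are independent and centered, so we may take $V_e=2\mathrm ET_e^2+CMk^2/n$. By (10) and $h/N\lesssim N^{-1}+\rho/(kv)$,
$$
M^{-1}\sum_eV_e\lesssim(N/n)^2Mk^2\big[N^{-1}+\{\rho/(kv)\}^{2\nu+1}\big].
$$
Take $k=1$ if $\nu\le1/2$, and $k=\lceil N^{1/(2\nu+1)}\rho/v\rceil$ otherwise.

In case (ii), the Cauchy–Schwarz inequality gives $\sum_eT_e^2\le(k/q)\sum F^2$. Hence
$$
M^{-1}\sum_e\mathrm EW_e^2\lesssim(N/n)k^2\{M/N+(h/N)^{2\nu}\}.
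$$
If $\nu\le1$, take $k=1$, so that $h/N\lesssim\rho/v$. Otherwise take $k=\lceil(N/M)^{1/(2\nu)}\rho/v\rceil$, so that $(h/N)^{2\nu}\lesssim M/N$. □

**Lemma 2.** *There is a centered Gaussian prior for the trend with $P(f\in\mathcal F_\nu)\ge7/8$ and the following property. Let $\boldsymbol\Sigma$ be the covariance matrix of $(f_i+\varepsilon_{2,i})_i$. For all $\boldsymbol u\in\mathbb R^N$ and $x,v\ge1$,*
$$
\boldsymbol u^\top\boldsymbol\Sigma^{-1}\boldsymbol u\lesssim\min\Big(N,\frac{x^\kappa}\eta\Big)\Big\{\frac1N\sum_iu_i^2+\frac N{(vx)^2}\sum_{i<N}(u_{i+1}-u_i)^2\Big\}.
$$

**Proof.** Let $f=c\sum_{l<N}(1+l)^{-\nu-1/2}z_l\phi_l$, with independent standard normal $z_l$. Put
$$
Z^*=\sup_{j\ge0}2^{-j}\sum_{2^j\le l<2^{j+1}}z_l^2.
$$
Then $\mathrm EZ^*\le1+\sum_{j\ge0}2^{(1-j)/2}<6$. Sum (8) over dyadic blocks and use $r>\nu$. The left side of (4) is then at most $Cc^2Z^*(h/N)^{2\nu}$, simultaneously for all $h$. Markov's inequality gives the first claim for small $c$.

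Next,
$$
\boldsymbol u^\top\boldsymbol\Sigma^{-1}\boldsymbol u=\sum_l\frac{\widehat u_l^2}{c^2(1+l)^{-2\nu-1}+\sigma^2/N}\lesssim\sum_l\widehat u_l^2\min\{N,(1+l)^{2\nu+1}\}.
$$
Since $\kappa\le2\nu+1$, the minimum is at most
$$
N^{1-\kappa/(2\nu+1)}(1+l)^\kappa=\eta^{-1}\{(1+l)/v\}^\kappa.
$$
Since $\kappa\le2$ and $vx\ge1$, this is $\lesssim\eta^{-1}x^\kappa\{1+l^2/(vx)^2\}$. The minimum is also at most $N$. Now apply (7). □

**Lemma 3.** *Under the prior of Lemma 2, let $P_g$ be the law of $(U,\boldsymbol y)$. For every route,*
$$
\mathrm{KL}(P_g,P_{g'})=\tfrac12\mathrm E_g(\boldsymbol u^\top\boldsymbol\Sigma^{-1}\boldsymbol u),\qquad u_i=(g-g')(\boldsymbol s_i).
$$

**Proof.** Write $\boldsymbol\Sigma=\boldsymbol H\boldsymbol H^\top$ with $\boldsymbol H$ lower triangular. The $i$th entry of $\boldsymbol H^{-1}\boldsymbol y$ is a linear combination of $g(\boldsymbol s_1),\dots,g(\boldsymbol s_i)$ plus a standard normal variable independent of the past. These sites are determined by $U$ and the earlier entries. The conditional means under $g$ and $g'$ differ by $(\boldsymbol H^{-1}\boldsymbol u)_i$, so the chain rule gives the result. □

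We use sufficiently smooth tensor Daubechies wavelets [6] supported inside $\mathcal R$. For all $j$ beyond a constant $j_*$, they provide families $\{\psi_\mu:\mu\in\Lambda_j\}$ with $|\Lambda_j|\asymp2^{jd}$. These functions integrate to zero and are orthonormal within and across levels. At level $j$, their supports are lattice translates of a cube of side $\asymp2^{-j}$, with bounded overlap. Consequently,
$$
\sum_{\mu\in\Lambda_j}\psi_\mu(\boldsymbol s)^2\lesssim2^{jd},\qquad
\sum_{\mu\in\Lambda_j}\{\psi_\mu(\boldsymbol s)-\psi_\mu(\boldsymbol s')\}^2\lesssim2^{j(d+2)}\|\boldsymbol s-\boldsymbol s'\|^2.\tag{11}
$$
Also, $\sum_{\Lambda_j}\pm\psi_\mu$ has Hölder norm $\lesssim2^{j(\alpha+d/2)}$.

**Lemma 4.** *Suppose that the finite sum $g_\theta=\sum_j\delta_j\sum_{\mu\in\Lambda_j}\theta_\mu\psi_\mu$ lies in $\mathcal G_\alpha$ for every sign vector $\theta$. Give the trend a prior with mass at least $7/8$ on its class, and let $P_\theta$ be the law of the data. Write $\theta^\mu$ for $\theta$ with the sign at $\mu$ reversed. Suppose that, at each level used, the average of $\mathrm{TV}(P_\theta,P_{\theta^\mu})$ over $\theta$ and $\mu\in\Lambda_j$ is at most $1/2$. Then every estimator has maximal risk at least $\frac18\sum_j|\Lambda_j|\delta_j^2$.*

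**Proof.** Draw $\theta$ uniformly, and let $\widehat\theta_\mu$ be the sign of $\int\widehat g\psi_\mu$. The loss is at least $\sum_j\delta_j^2\sum_{\Lambda_j}1(\widehat\theta_\mu\ne\theta_\mu)$. By the two-point testing bound, $P(\widehat\theta_\mu\ne\theta_\mu)$ averages at least $1/4$ at each level. Excluding trends outside the class removes at most $1/8$ from each probability. □

**Proof of Theorem 1.** Put $A_j=2^{jd}/N+\eta2^{j(d-\kappa)}$. This is nondecreasing in $j$. Note also that $\eta,\zeta\le1$.

*Upper bound in (i).* Let $J$ be the largest integer with
$$
2^J\le c_*\min\{N^{1/(2\alpha+d)},\ v^{1/(d-1)},\ \eta^{-1/(2\alpha+d-\kappa)}\},\tag{12}
$$
where $c_*$ is a small constant. Then $A_J\lesssim2^{-2J\alpha}$, and $2^{-2J\alpha}$ is at most a constant times the right side of (5). Fix an integer $w\ge1$ with $2^w\ge\alpha$. If $J<w$, the estimator $\widehat g=0$ suffices, so assume $J\ge w$.

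On each dyadic cube of level $J-w$, interpolate values on $\mathcal Z_J$ by a tensor polynomial of degree less than $2^w$ in each variable. This operation reproduces constants and approximates $g$ uniformly within $C2^{-J\alpha}$. The $L^2$ norm of an interpolant is at most a constant times the root mean square of its values. Centering cannot increase the error. It therefore suffices to bound the root mean squared error on $\mathcal Z_J$, modulo a constant. By Minkowski's inequality, that error is at most the sum of the root mean squared errors of the stages.

For stage $(j',j)$, list the cubes of level $j$ in a serpentine order, so that consecutive cubes share a face. The geometric conditions of Lemma 1 hold with $M=2^{jd}$ and $\rho=\sqrt d\,2^{-j'}$. Give stage $(j-1,j)$ a total of $\lfloor\pi_jN\rfloor$ steps, where
$$
\pi_j=c_\gamma\{2^{-\gamma j}+2^{-\gamma(J-j)}\},\qquad\sum_{j=1}^J\pi_j\le1/2,
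$$
and $\gamma\in(0,1)$ is chosen below. Condition (9) holds if $\pi_j\ge C\{2^{jd}/N+2^{j(d-1)}/v\}$. Since $\gamma<d-1$, this follows from (12) for small $c_*$. By Lemma 1(i), the stage has root mean squared error $\lesssim A_j^{1/2}/\pi_j$.

If $d>\kappa$, use the stages $j=1,\dots,J$, with $\gamma<(d-\kappa)/2$. Since $A_j\le2^{-(J-j)(d-\kappa)}A_J$, their errors sum to $O(A_J^{1/2})$. This proves the bound.

Now let $d=\kappa=2$. Let $j_0$ be the largest $j\in\{1,\dots,J\}$ with $4^j\le N\eta$, or $0$ if there is none. For $j_0<j\le J$ we have $A_j\le2\cdot4^j/N$. With $\gamma=1/2$, these stages contribute $O(2^JN^{-1/2})$.

If $j_0\ge1$, put $K=2^{j_0}$. Use $\lfloor N/2\rfloor$ steps to compare the endpoints of all $M=2K(K-1)$ edges of the grid $\mathcal Z_{j_0}$. List the edges in the serpentine order of their left or lower endpoints, so that Lemma 1 applies with $\rho=2/K$. Let $\boldsymbol B$ be the incidence matrix, with rows $\boldsymbol B_e^\top$. Estimate the centered values of $g$ on the grid by $(\boldsymbol B^\top\boldsymbol B)^+\boldsymbol B^\top\widehat{\boldsymbol D}$.

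The unit eigenvectors of $\boldsymbol B^\top\boldsymbol B$ are $K^{-1}\phi_{l_1}\otimes\phi_{l_2}$, for $\boldsymbol l\in\{0,\dots,K-1\}^2$. Each has eigenvalue at least $4\|\boldsymbol l\|^2/K^2$ and changes by at most $2\pi\|\boldsymbol l\|/K^2$ along an edge. Hence, for every edge,
$$
\|(\boldsymbol B^\top\boldsymbol B)^+\boldsymbol B_e\|^2\lesssim\sum_{\boldsymbol l\ne\boldsymbol0}\|\boldsymbol l\|^{-2}\lesssim\log K.
$$
By Lemma 1(i) and (12), the mean squared error on $\mathcal Z_{j_0}$ is
$$
\lesssim K^{-2}\log K\sum_eV_e\lesssim(K^2/N+\eta)\log K\lesssim\eta\log(e/\eta).
$$

*Lower bound in (i).* Fix any route. Let $J'$ be the first $j\ge j_*$ with $A_j\ge2^{-2j\alpha}$, and put
$$
\delta_j^2=c\,2^{-jd}\min(A_j,2^{-2j\alpha}),\qquad j_*\le j\le J'.
$$
For $j_*\le j<J'$ we have $A_j\le A_{J'-1}<2^{-2(J'-1)\alpha}$. The Hölder norms of the levels therefore have a geometric bound, and $g_\theta\in\mathcal G_\alpha$ for small $c$.

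Apply Lemmas 2 and 3 with $x=2^j$, and sum over $\mu$ using (11) and (2). The bounds hold on every realized path, so
$$
|\Lambda_j|^{-1}\sum_{\mu\in\Lambda_j}\mathrm{KL}(P_\theta,P_{\theta^\mu})\lesssim\delta_j^2\min(N,2^{j\kappa}/\eta)\le2c.\tag{13}
$$
For small $c$, Pinsker's and Jensen's inequalities verify the hypothesis of Lemma 4. Thus
$$
R\gtrsim2^{-2J'\alpha}+\sum_{j_*\le j<J'}A_j.
$$
Minimality of $J'$ gives $2^{-2J'\alpha}\gtrsim N^{-2\alpha/(2\alpha+d)}+\eta^{2\alpha/(2\alpha+d-\kappa)}$.

If $d=\kappa=2$, put $z=2^{-2J'\alpha}$. Then $z\gtrsim\eta$ and $A_j\ge\eta$, so $R\gtrsim z+\eta J'$. Since $\eta\log(z/\eta)\le z$,
$$
\eta\log(e/\eta)\le\eta+2\alpha J'\eta\log2+z\lesssim R.
$$

For the coverage term, take $f=0$ and a single level with $\delta_j^2=c2^{-j(2\alpha+d)}$. Run the experiments $\theta$ and $\theta^\mu$ with the same $U$ and the same errors. They agree until a reading is taken in the support of $\psi_\mu$. Hence their TV distance is at most the $P_\theta$-probability of that event.

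A path of length at most $v$ meets at most $C(1+v2^j)$ supports. The average TV distance is therefore at most $1/2$ once $2^{j(d-1)}\ge C'v$. For the first such $j\ge j_*$, Lemma 4 gives $R\gtrsim v^{-2\alpha/(d-1)}$.

*Upper bound in (ii).* Omit the third entry in (12), and set all signs to $1$. Let $j_1=\min\{J,\lfloor\log_2(N/v)\rfloor\}$, and use the stages $(j-1,j)$ for $j\le j_1$. By Lemma 1(ii), their mean squared errors are
$$
\lesssim(2^{jd}/N+\zeta2^{-j\vartheta})/\pi_j,\qquad\vartheta=\kappa'-d(1-1/\nu)_+.
$$
The assumption $(d-2)\nu<d$ gives $\vartheta>0$. With $\gamma<\min(1,\vartheta)$, the square roots of these errors sum to $O\{(2^{Jd}/N+\zeta)^{1/2}\}$.

If $j_1<J$, add stage $(j_1,J)$ with $\lfloor N/2\rfloor$ steps. Here $\rho\asymp v/N$, so (9) holds. The second term of Lemma 1(ii) is $O(\zeta)$ if $\nu\le1$ and $O(N^{-2})$ otherwise. The total risk is thus $\lesssim2^{-2J\alpha}+\zeta$.

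*Lower bound in (ii).* By (i), it remains to show that $R^{\rm fix}\gtrsim\zeta$. Fix one wavelet $\psi$ and put $u_i=\psi(\boldsymbol s_i)$. By (2) and (7), $\sum\widehat u_l^2\lesssim1$ and $\sum l^2\widehat u_l^2\lesssim v^2$. Since the route is deterministic, we may use the two hypotheses
$$
(g,f)=\pm\delta\Big(\psi,\ -\sum_{l\le K}\widehat u_l\phi_l\Big),\qquad\delta^2=c\zeta.
$$
By (8), $f\in\mathcal F_\nu$ whenever $\delta^2\sum_{l\le K}l^{2\nu}\widehat u_l^2$ is small enough.

If $\nu\le1$, take $K=N-1$. This quantity is $\lesssim\delta^2v^{2\nu}=c$ by Hölder's inequality, and the two laws coincide. If $\nu>1$, take $K=N^{1/(2\nu)}$. The quantity is then $\lesssim\delta^2K^{2\nu-2}v^2=c$, and the divergence is $\lesssim N\delta^2v^2K^{-2}=c$. In both cases, the two-point bound gives $R^{\rm fix}\gtrsim\zeta$. □

**Proof of Theorem 2.** By linear independence, there are sites $\boldsymbol a,\boldsymbol b_1,\dots,\boldsymbol b_p$ for which the vectors $\boldsymbol x(\boldsymbol b_e)-\boldsymbol x(\boldsymbol a)$ form a basis of $\mathbb R^p$. Apply Lemma 1 with $M=p$, $\rho=\sqrt d$ and $n=N$. Condition (9) holds for $v_0\le v\le N$. Solving the $p$ linear equations for $\boldsymbol\beta$ gives both upper bounds.

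For the lower bound, take $\boldsymbol\beta=\pm(\delta,0,\dots,0)^\top$. Lemmas 2 and 3, with $x=1$, bound the divergence by $C\delta^2\min(N,1/\eta)$. Choose $\delta^2=c(N^{-1}+\eta)$ and apply the argument of Lemma 4 to a single sign. For fixed routes, also use the last part of the preceding proof, with $x_1$ in place of $\psi$. □

**Proof of Proposition 1.** The new class lies in $2\mathcal F_\nu$, so the upper bounds persist. The coverage bound used $f=0$. It remains to replace (13) and the fixed-route construction.

We use the following inequality [11]. For two laws $P,P'$ of a sequence of observations,
$$
\mathrm{TV}(P,P')^2\le C\,\mathrm E_P\sum_iH_i^2,\tag{14}
$$
where $C$ is universal and $H_i$ is the Hellinger distance between the two conditional laws of observation $i$ given the past.

Let $h=\lceil N^{2\nu/(2\nu+1)}\rceil$ and $\tau=h/N$. Let $\Phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take
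$$
f(t)=z_0+c\tau^\nu\sum_{l\ge1}z_l\Phi(t/\tau-l).
$$
The $z_l$ are independent, $z_0$ is normal with an arbitrarily large variance, and the others have density $\cos^2(\pi z/2)$ on $[-1,1]$. For small $c$, we always have $\sup|f^{(\nu)}|\le1$.

Call $\{i:lh<i\le(l+1)h\}$ block $l$. Put $G_l=g(\boldsymbol s_{lh+1})$ and $G_{-1}=G_0$. Reveal $z_0+G_0$ before the first reading, and reveal $z_l+(G_l-G_{l-1})/(c\tau^\nu)$ just before block $l\ge1$. This can only increase TV distances. Given the enlarged past, a reading in block $l$ is normal with variance $\sigma^2$. Its mean is a known quantity plus
$$
g(\boldsymbol s_i)-G_{l-1}-(G_l-G_{l-1})\Phi(t_i/\tau-l).
$$

For both location families, squared Hellinger distance is at most a constant times the squared shift. The contribution of $z_0$ is negligible, and sites in adjacent blocks are within $2v\tau$ of each other. By (11) and (14), the average squared TV distance at level $j$ is
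$$
\lesssim\delta_j^24^j(v\tau)^2(\tau^{-2\nu-1}+N)\lesssim\delta_j^24^j/\eta.
$$
Revealing $f$ instead gives the bound $C\delta_j^2N$. Since $\kappa=2$, these two bounds replace (13). The same argument applies to the single Lipschitz function $x_1$.

For a fixed route, interpolate the values $\psi(\boldsymbol s_i)$, or $x_1(\boldsymbol s_i)$, by a function $u$ on $\mathbb R$ with Lipschitz constant $Cv$. Let $u_\tau$ be its convolution with a smooth, compactly supported probability kernel of width $\tau=N^{-1/(2\nu)}$. Use the trends $\mp\delta u_\tau$, with $\delta^2=c\zeta$. Then $\sup|f^{(\nu)}|^2\lesssim\delta^2v^2\tau^{2-2\nu}=c$, and the divergence is $\lesssim N\delta^2v^2\tau^2=c$. □

**Proof of Theorem 3.** Fix $\delta\in(0,1)$.

*Upper bound.* Use (6) with the density
$$
p(\omega)=\frac{(2\nu-1)\omega^{2\nu-2}}{(1-\delta^{2\nu-1})\Omega^{2\nu-1}},\qquad\delta\Omega\le\omega\le\Omega.
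$$
The route satisfies (2). It lies in $\mathcal R$ for large $N$, because $v=o(\Omega)$. Choose a smooth $\chi$ with compact support in $(0,1)$, $0\le\chi\le1$ and $\int\chi\ge1-\delta$. Define
$$
S(\boldsymbol y)=N^{\nu-1}\sum_i\chi(t_i)e^{-\mathrm i\omega t_i}\Delta_1^\nu y_i.
$$

Put $b=\beta_1-\mathrm i\beta_2$ and $\lambda=N^\nu(e^{\mathrm i\omega/N}-1)^\nu$. The regression term contributes
$$
\frac v{2\omega}(b\lambda\chi_0+\bar b\bar\lambda\chi_2),\qquad\chi_k=N^{-1}\sum_i\chi(t_i)e^{-k\mathrm i\omega t_i},\tag{15}
$$
to $S(\boldsymbol y)$. Uniformly in $\omega$, we have $|\lambda|\sim\omega^\nu$ and $\chi_0\to\int\chi$. Summation by parts gives $\chi_2=O(1/\omega)$. Thus (15) is an invertible real-linear function of $b$ for large $N$. Equating it to $S(\boldsymbol y)$ defines $\widehat b$, with
$$
|\widehat b-b|^2\le\{1+o(1)\}\frac{4\omega^{2-2\nu}}{v^2(1-\delta)^2}|S(\boldsymbol f)+S(\boldsymbol\varepsilon_2)|^2.
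$$

After summation by parts, each noise weight has modulus at most
$$
N^{-1}\sup_t|\{\chi(t)e^{-\mathrm i\omega t}\}^{(\nu)}|\le\{1+o(1)\}\omega^\nu/N.
$$
Given $\omega$, the variable $S(\boldsymbol\varepsilon_2)$ is therefore centered, with second moment at most $\{1+o(1)\}\sigma^2\omega^{2\nu}/N$.

For the trend, Parseval's identity gives
$$
\int_0^{\pi N}|S(\boldsymbol f)|^2d\omega\le\frac\pi N\sum_{i\le N-\nu}(N^\nu\Delta_1^\nu f_i)^2\le\pi L^2.
$$
The last step uses Jensen's inequality. Indeed, $N^\nu\Delta_1^\nu f_i$ is an average of $f^{(\nu)}$ against a B-spline density, and these densities sum to at most $N$.

Integrating against $p$, the risk is at most
$$
\frac{4+o(1)}{v^2(1-\delta)^2(1-\delta^{2\nu-1})}\Big\{\frac{2\nu-1}{2\nu+1}\frac{\sigma^2\Omega^2}N+\frac{(2\nu-1)\pi L^2}{\Omega^{2\nu-1}}\Big\}.
$$
By the definition of $\Omega$, the expression in braces equals $\sigma^2\Omega^2/N$. A diagonal argument lets $\delta=\delta_N\to0$.

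*Lower bound.* Put $\Omega_0=(1-\delta)\Omega$. Take independent priors $\boldsymbol\beta\sim\mathcal N(\boldsymbol0,\tau_0^2\boldsymbol I)$ and $f=\sum_l\tau_lz_l\phi_l$. Here the $z_l$ are independent standard normal variables, $\tau_0$ is as large as needed, and
$$
\tau_l^2=\frac{\sigma^2}N\Big\{\frac{\Omega_0^2}{(\pi l)^2}-1\Big\}_+,\qquad l\ge1.
$$
The variable $\int(f^{(\nu)})^2=\sum_l(\pi l)^{2\nu}\tau_l^2z_l^2$ has variance $O(1/\Omega)$. Its mean is asymptotic to
$$
\frac{2\sigma^2\Omega_0^{2\nu+1}}{\pi(4\nu^2-1)N}=(1-\delta)^{2\nu+1}L^2.
$$
Hence $P(f\in\mathcal W)\to1$.

Any route is determined by $U$ and past readings, so the likelihood is the same as if its realized sites were fixed. Let $\boldsymbol X$ have rows $\boldsymbol s_i^\top$, and let $\boldsymbol\Sigma$ be the covariance matrix of trend plus noise. The posterior of $\boldsymbol\beta$ is normal with precision $\tau_0^{-2}\boldsymbol I+\boldsymbol X^\top\boldsymbol\Sigma^{-1}\boldsymbol X$.

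Since $\Omega=o(N)$ and $\lambda_l$ is increasing, we have, uniformly in $1\le l<N$,
$$
(\tau_l^2+\sigma^2/N)^{-1}=\frac N{\sigma^2}\min\Big\{1,\frac{(\pi l)^2}{\Omega_0^2}\Big\}\le\{1+o(1)\}\frac{N\lambda_l}{\sigma^2\Omega_0^2}.
$$
Apply (7) to both columns of $\boldsymbol X$ and use (2). For large $\tau_0$, the trace of the posterior precision is at most a nonrandom number
$$
T=\{1+o(1)\}Nv^2/(\sigma^2\Omega_0^2).
$$

By Anderson's inequality, the Bayes risk for the loss $\min(T\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2,C)$ is at least
$$
\min_{p_1,p_2\ge0,\ p_1+p_2\le1}\mathrm E\min(z_1^2/p_1+z_2^2/p_2,\ C).
$$
As $C\to\infty$, this increases to $\min(1/p_1+1/p_2)=4$, by monotone convergence and compactness. For fixed $C$, the event $f\notin\mathcal W$ contributes $o(1)$. The minimax risk is therefore at least $\{4-o(1)\}/T$. Let $\delta\to0$. □

**Proof of Theorem 4.** On nonadaptive routes, several roving sensors can act as one *virtual* sensor. Concatenate their records, and start each sensor where the preceding route ends.

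*(i)* Pair each working sensor with its own reference sensor, parked at the center $\boldsymbol s_0$. The differences of simultaneous readings are independent $\mathcal N\{g(\boldsymbol s)-g(\boldsymbol s_0),2\sigma^2\}$ variables, whatever the trend.

First use $m'=\max(1,\lfloor m_r/2\rfloor)$ roving sensors as one virtual working sensor. If $2^{Jd}\le cm'N$ and $2^{J(d-1)}\le cm'v$, it can traverse $\mathcal Z_J$ and take $\gtrsim m'N2^{-Jd}$ readings at each point. Interpolation gives risk $\lesssim2^{Jd}/(m'N)+2^{-2J\alpha}$. The best admissible $J$ gives $R_{\rm rov}$.

Alternatively, park $\lfloor m/2\rfloor$ working sensors evenly on $\mathcal Z_J$, with $2^{Jd}\le m/2$. The risk is $\lesssim2^{Jd}/(mN)+2^{-2J\alpha}$, which gives $R_{\rm stat}$. In either case, use $\widehat g=0$ if the grid is too small for interpolation.

For the lower bound, take $f=0$ and a single level with $\delta_j^2=c2^{-j(2\alpha+d)}$. The average divergence is $\lesssim mN\delta_j^2$, so Lemma 4 gives the bound $(mN)^{-2\alpha/(2\alpha+d)}$.

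Next take the first $j\ge j_*$ with
$$
2^{jd}\ge Cm,\qquad2^j\ge C\min\{(m_rN)^{1/(2\alpha+d)},(m_rv)^{1/(d-1)}\}.
$$
Discard the wavelets whose supports contain a static site. At least half remain. For these, the average divergence is $\lesssim m_rN\delta_j^2$, and the coupling argument bounds the average TV distance by a constant times $m_rv2^{-j(d-1)}$. At least one of these bounds is small. Lemma 4, applied to the remaining wavelets, gives $\min(m^{-2\alpha/d},R_{\rm rov})$. The two lower bounds sum to at least $\min(R_{\rm rov},R_{\rm stat})$.

*(ii)* Apply the construction of Lemma 1 to a virtual sensor with $m_rN$ steps. For $v\ge v_0$, each trial fits in a single record. Postpone any trial that would straddle two records. This at most doubles the time required.

The right side of (10) is now multiplied by $m_r$. Hence Lemma 1(i) holds with $(N,v,\eta)$ replaced by $(m_rN,m_rv,\eta/m_r)$, with a larger constant in (9). The upper bound of Theorem 1(i) used these three quantities only through that lemma, so it carries over.

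For the lower bound, give a static sensor at $\boldsymbol s$ the constant trend $-g(\boldsymbol s)$. Its readings then carry no information. Give the roving sensors independent priors from Lemma 2. Markov's inequality, applied to the average of their variables $Z^*$, shows that the averaged form of (4) holds with probability at least $7/8$.

The divergence in Lemma 3 adds over sensors. The first bound in (13) therefore becomes $\delta_j^2\min\{m_rN,2^{j\kappa}/(\eta/m_r)\}$. The routes together meet at most $Cm_rv2^j$ supports. The lower bound of Theorem 1(i) now applies with the same replacement of $(N,v,\eta)$. □
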